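# The price of conditioning in Dai–Kou-type projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dai–Kou parameter of a projection method is often chosen from the spectrum of its direction matrix. This paper determines what that matrix costs in iterations. The mapping is $L$-Lipschitz with monotonicity modulus $m\ge0$, the secant vector carries a shift $r$, and $\nu=m+r$ is small while $L$ and the other parameters are fixed.

For the parameter of Ahmed et al., and for the standard Dai–Kou and Hager–Zhang parameters, we find the exact worst-case order. If $m>0$, reducing the distance to the solution from $D$ to a sufficiently small $\epsilon$ takes order $m^{-1}\nu^{-4/3}\log(D/\epsilon)$ iterations. If $m=0$, reaching a sufficiently small residual $\epsilon$ takes order $r^{-8/3}D^2/\epsilon^2$. Linear equations in four variables attain both bounds.

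For $r\le m$ the exponent of $1/m$ is therefore $7/3$, against at most $1$ for the plain residual direction. No parameter rule that keeps the direction matrix positive semidefinite lowers it. With the symmetrized matrix the exponent is at most $3$, and it equals $3$ when the relaxation factor exceeds one and $L$ is large enough.

**AMS subject classifications (2020):** Primary 90C30; Secondary 65H10, 65Y20.

**Keywords:** Monotone equations; Dai–Kou parameter; Condition number; Hyperplane projection; Iteration complexity.

## 1 Introduction

A convex constrained monotone equation has the form

$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

where $\mathcal C\subseteq\mathbb R^n$ is closed and convex and, for some $m\ge 0$,

$$(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Large instances are often solved by combining the hyperplane projection of Solodov and Svaiter [12] with a conjugate gradient (CG) direction. Xiao and Zhu [14] used the Hager–Zhang direction [6], and Ding et al. [5] used the Dai–Kou (DK) family [3].

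Write $F_k=F(x_k)$, let $w_k=x_k+s_k$ be the point accepted by the line search, and put $\bar y_k=F(w_k)-F_k+rs_k$. Ahmed et al. [1] take $d_0=-F_0$ and

$$d_{k+1}=-\gamma F_{k+1}+\left[\gamma\frac{F_{k+1}^T\bar y_k}{d_k^T\bar y_k}-\Big(\tau_k+\gamma\frac{\|\bar y_k\|^2}{s_k^T\bar y_k}-\gamma\frac{s_k^T\bar y_k}{\|s_k\|^2}\Big)\frac{F_{k+1}^Ts_k}{d_k^T\bar y_k}\right]d_k=-M_{k+1}F_{k+1}. \tag{3}$$

They pass to the symmetric matrix $\bar M_{k+1}=M_{k+1}-\gamma\bar y_ks_k^T/s_k^T\bar y_k$ and, aiming to cluster its eigenvalues, choose

$$\tau_k=2\gamma\,s_k^T\bar y_k/\|s_k\|^2. \tag{4}$$

This gives sufficient descent without any adjustment. Their algorithm is then run with $M_{k+1}$.

Three questions arise. How many iterations does the conditioning of $M_{k+1}$ cost? Could another $\tau_k$ remove that cost? Would it be better to run the method with $\bar M_{k+1}$, the matrix that was tuned?

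Rates for such methods are usually derived from sufficient descent and a bound on $\|d_k\|/\|F_k\|$; see the frameworks of Ou and Li [10] and Jin et al. [8]. Recent schemes likewise bound the direction [7] or enforce an angle condition [9]. For the residual direction, linear convergence follows as for the extragradient method [13]. In minimization, Powell [11] showed that CG directions can stay nearly orthogonal to the gradient, Dai [2] found a self-adjusting property of the Dai–Yuan direction, and Das Gupta et al. [4] showed that CG methods can be slower than steepest descent in the worst case. Effects analogous to the first two compete in our analysis.

**Remark 1.** An estimate based on the worst angle of a single direction gives $O(m^{-1}(m+r)^{-2}\log(D/\epsilon))$ and $O(r^{-4}D^2/\epsilon^2)$ iterations for (3)–(4). Neither bound is sharp. We know of no earlier matching upper and lower bounds in $m$ and $r$ for these projection methods.

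Put $\nu=m+r$, and fix the Lipschitz constant and all other parameters. Our objectives are the following.

- To prove the bounds $O(m^{-1}\nu^{-4/3}\log(D/\epsilon))$ for $m>0$ and $O(r^{-8/3}D^2/\epsilon^2)$ for $m=0$, for a family containing (4) (Theorem 1).
- To show that both are attained when $\nu$ and $\epsilon/D$ are small (Theorem 4).
- To show that, for small $m$ and $r\le m$, no $\tau_k$ with $M_{k+1}$ positive semidefinite improves the order $m^{-7/3}$ (Theorem 3).
- To prove the bound $O(m^{-1}\nu^{-2}\log(D/\epsilon))$ for $\bar M_{k+1}$, and its sharpness for small $\nu$ when $r^2\le m$, the relaxation factor exceeds one and $L$ is large (Theorems 2 and 5).

Section 2 describes the matrices and algorithms. Section 3 proves the upper bounds, Section 4 gives the examples, and Section 5 concludes.

## 2 Motivation and algorithms

**Assumption 1.** Problem (1) has a solution $\bar x$.

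**Assumption 2.** $F$ satisfies (2) and is $L$-Lipschitz on $\mathbb R^n$. Also $0\le r\le1$ and $\nu=m+r>0$.

The Lipschitz condition is imposed on $\mathbb R^n$ because $w_k$ may leave $\mathcal C$. Define

$$u_k=-\frac{d_k}{\|d_k\|},\qquad t_k=\frac{\bar y_k}{u_k^T\bar y_k}-u_k,\qquad \Theta_k=\frac{\tau_k\|s_k\|^2}{\gamma s_k^T\bar y_k}+\|t_k\|^2 .$$

Then $t_k\perp u_k$ and

$$1+\|t_k\|^2=\frac{\|s_k\|^2\|\bar y_k\|^2}{(s_k^T\bar y_k)^2}\le T^2,\qquad T=\frac{L+r}{\nu}.$$

Substitution in (3) gives

$$M_{k+1}=\gamma\big(I-u_kt_k^T+(\Theta_k-1)u_ku_k^T\big). \tag{5}$$

Hence $M_{k+1}$ is positive semidefinite, meaning $x^TM_{k+1}x\ge0$ for all $x$, exactly when $\Theta_k\ge\|t_k\|^2/4$.

We call the parameter *regular* if

$$\Theta_k=A_0+A_1\|t_k\|^2\quad\text{with constants }A_0,A_1\ge1 .$$

The choice (4) has $(A_0,A_1)=(2,1)$. Written with $\bar y_k$, the recommended DK parameter has $(1,1)$, the other basic choice in [5] has $(1,2)$, and the Hager–Zhang parameter has $(2,2)$.

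The two nontrivial singular values of $M_{k+1}/\gamma$ have product $\Theta_k$, and their squares sum to $\Theta_k^2+\|t_k\|^2+1$. For a regular parameter it follows that

$$\Theta_k\le\operatorname{cond}(M_{k+1})\le\Theta_k+1=O(\nu^{-2}).$$

With the choice (4), the symmetric matrix is

$$\bar M_{k+1}=\gamma E_kE_k^T,\qquad E_k=I-u_kt_k^T. \tag{6}$$

The nontrivial eigenvalues of $E_kE_k^T$ have product $1$ and sum $2+\|t_k\|^2$. They therefore cluster only when $t_k$ is small, and $\operatorname{cond}(\bar M_{k+1})$ has order $(1+\|t_k\|^2)^2=O(\nu^{-4})$.

The next lemma shows that the update (5) always improves on the angle between the old direction and the new residual.

**Lemma 1.** Let $u,g$ be unit vectors, $t\perp u$ and $\Theta\ge1+\|t\|^2$. Put $c=u^Tg$, $p=(I-ut^T+(\Theta-1)uu^T)g$ and $a=p^Tg/\|p\|$. Then

$$p^Tg\ge\frac34,\qquad a^2\ge c^2+\frac{1-c^2}{6\Theta}.$$

*Proof.* Let $b=g-cu$ and $\Lambda=\Theta c-t^Tb$, so that $p=b+\Lambda u$. Then

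$$p^Tg=\|b\|^2+\Theta c^2-c\,t^Tb\ge\tfrac34\|b\|^2+(\Theta-\|t\|^2)c^2\ge\tfrac34 .$$

Since $\|p\|^2-(p^Tg)^2=\|b\|^2(\Lambda-c)^2$ and $\|b\|^2=1-c^2$,

$$a^2-c^2=(1-c^2)\,\frac{\|b\|^2+2\Lambda c-c^2}{\|b\|^2+\Lambda^2}.$$

Using $2|c\,t^Tb|\le\frac32\|t\|^2c^2+\frac23\|b\|^2$, the numerator is at least $(\Theta c^2+\|b\|^2)/3$. By the Cauchy–Schwarz inequality, the denominator is at most

$$(1+\Theta+\|t\|^2)(\Theta c^2+\|b\|^2)\le2\Theta(\Theta c^2+\|b\|^2).\qquad\square$$

**Algorithm 1** (the scheme of [1], with general $\tau_k$)

**Data:** $x_0\in\mathcal C$, $\beta,\delta\in(0,1)$, $\phi\in(0,2)$, $\gamma\in(0,1]$, and $d_0=-F_0$.

1. Stop if $F_k=0$.
2. Put $w_k=x_k+\beta^jd_k$, where $j\ge0$ is the least integer with $-F(x_k+\beta^jd_k)^Td_k\ge\delta\beta^j\|d_k\|^2$.
3. Put $x_{k+1}=\mathcal P_{\mathcal C}[x_k-\phi\rho_kF(w_k)]$, where $\rho_k=F(w_k)^T(x_k-w_k)/\|F(w_k)\|^2$.
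4. Put $d_{k+1}=-M_{k+1}F_{k+1}$, increase $k$, and return to step 1.

**Algorithm 2** is the same scheme with $d_{k+1}=-\bar M_{k+1}F_{k+1}$, where $\bar M_{k+1}$ is given by (6).

Let $D=\|x_0-\bar x\|$ and $0<\epsilon<D$ in distance estimates. Let $N_{\rm dist}(\epsilon)$ be the first $k$ with $\|x_k-\bar x\|\le\epsilon$, and $N_{\rm res}(\epsilon)$ the first $k$ with $\|F_k\|\le\epsilon$.

From here on, $c,C$ and the constants in $O(\cdot)$ are positive and depend only on $L,\beta,\delta,\phi,\gamma,A_0,A_1$. "Small" means below a constant of this kind.

## 3 Complexity report

Put $K=1+L/\delta$ and

$$\sigma_k=\|s_k\|,\quad \alpha_k=u_k^TF_k,\quad a_k=\frac{\alpha_k}{\|F_k\|},\quad c_k=\frac{u_k^TF_{k+1}}{\|F_{k+1}\|}.$$

The first estimates hold for any descent direction.

**Lemma 2.** Let Assumptions 1 and 2 hold and $a_k>0$. Then step 2 terminates, and:

(i) $\sigma_k\le\alpha_k/\delta$, $\ K^{-1}\|F_k\|\le\|F(w_k)\|\le K\|F_k\|$, and $\rho_k\le K^2a_k^2/\delta$;

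(ii) $|c_k-a_k|\le4K^2a_k^2$ if $F_{k+1}\neq0$;

(iii) $\rho_k\ge c\min\{a_k^2,\,-F_k^Td_k/\|F_k\|^2\}$;

(iv) $\|x_{k+1}-\bar x\|^2\le(1-2\phi m\rho_k/K^2)\|x_k-\bar x\|^2-\phi(2-\phi)\rho_k^2\|F_k\|^2/K^2$.

*Proof.* Termination follows from continuity. Drop the index, and put $f=F(w)$ and $h=u^Tf$, so that $\rho=\sigma h/\|f\|^2$.

The line search and monotonicity give $\delta\sigma\le h\le\alpha$. Hence

$$\|f-F_k\|\le L\sigma\le(L/\delta)\min\{\|f\|,\|F_k\|\},$$

and (i) follows.

Next, $\|F_{k+1}-F_k\|\le L\phi\sigma h/\|f\|\le2K^2a^2\|F_k\|$. The normalized residuals thus differ by at most $4K^2a^2$, which proves (ii).

If a trial step was rejected, then $\alpha-L\sigma/\beta<\delta\sigma/\beta$. So there are two cases. Either $\sigma\ge\beta\alpha/(2L+2\delta)$, and then $\sigma h\ge\delta\sigma^2\ge c\alpha^2$. Or $\sigma=\|d\|$ and $h\ge\alpha-L\sigma\ge\alpha/2$, and then $\sigma h\ge-F_k^Td/2$. This proves (iii).

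Finally, (2) gives $f^T(x-\bar x)\ge\rho\|f\|^2+m\|w-\bar x\|^2$. As the projection is nonexpansive,

$$\|x_{k+1}-\bar x\|^2\le\|x-\bar x\|^2-2\phi\rho m\|w-\bar x\|^2-\phi(2-\phi)\rho^2\|f\|^2 .$$

Also $\delta\sigma\le\|f\|\le L\|w-\bar x\|$, so $\|x-\bar x\|\le K\|w-\bar x\|$. This and (i) give (iv). □

For the residual direction $d_k=-\gamma F_k$ we have $a_k=1$, and Lemma 2 gives the baseline

$$N_{\rm dist}\le1+Cm^{-1}\log(D/\epsilon),\qquad N_{\rm res}\le1+CD^2/\epsilon^2. \tag{7}$$

For a single DK direction, Lemma 1 guarantees only $a_k^2\ge1/(6\Theta_{k-1})$. The average is better, because a nearly orthogonal direction barely moves the residual.

**Lemma 3.** Let Assumptions 1 and 2 hold. In Algorithm 1, suppose that $1+\|t_k\|^2\le\Theta_k\le\bar\Theta$ for all $k$ and that $F_0,\dots,F_N\ne0$. Then

$$\sum_{k<N}a_k^2\ge\frac{N}{32K^2\bar\Theta^{2/3}} .$$

*Proof.* Put $\bar a=\bar\Theta^{-1/3}/2\le1/2$, $V_k=\min\{a_k,\bar a\}^2$ and $\hat c=\min\{|c_k|,\bar a\}$. Lemma 2(ii) gives $\hat c^2\ge V_k-8K^2\bar aa_k^2$. Lemma 1 gives

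$$a_{k+1}^2\ge\hat c^2+\frac{1-\bar a^2}{6\bar\Theta}\ge\hat c^2+\bar a^3 .$$

We claim that

$$V_{k+1}\ge V_k+\bar a^3-8K^2\bar aa_k^2. \tag{8}$$

This is immediate if $a_{k+1}\le\bar a$. Otherwise $V_{k+1}=\bar a^2\ge V_k$. If $a_k^2\ge\bar a^2/2$, then $\bar a^3\le8K^2\bar aa_k^2$. If $a_k^2<\bar a^2/2$, then $V_k+\bar a^3\le\bar a^2$. So (8) holds in every case.

Now sum (8) and use $V_N\le\bar a^2=V_0$. □

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $1+\|t_k\|^2\le\Theta_k\le\bar\Theta$ in Algorithm 1. Then

$$N_{\rm res}(\epsilon)\le1+C\bar\Theta^{4/3}\frac{D^2}{\epsilon^2},\qquad N_{\rm dist}(\epsilon)\le1+\frac{C\bar\Theta^{2/3}}{m}\log\frac D\epsilon\quad(m>0).$$

For a regular parameter, $\bar\Theta^{4/3}$ and $\bar\Theta^{2/3}$ may be replaced by $\nu^{-8/3}$ and $\nu^{-4/3}$.

*Proof.* Lemma 1 gives $-F_k^Td_k\ge\frac34\gamma\|F_k\|^2$, so $\rho_k\ge ca_k^2$ by Lemma 2(iii). Lemma 3 then yields $\sum_{k<N}\rho_k\ge cN\bar\Theta^{-2/3}$.

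By Lemma 2(iv), $\|x_N-\bar x\|\le D\exp(-cmN\bar\Theta^{-2/3})$, which proves the distance bound. If $\|F_k\|>\epsilon$ for all $k\le N$, the same inequality gives

$$D^2\ge c\epsilon^2\sum_{k<N}\rho_k^2\ge\frac{c\epsilon^2}{N}\Big(\sum_{k<N}\rho_k\Big)^2\ge c\epsilon^2N\bar\Theta^{-4/3}.$$

A regular parameter admits $\bar\Theta=\max\{A_0,A_1\}T^2$. □

**Theorem 2.** Under Assumptions 1 and 2 with $m>0$, Algorithm 2 satisfies

$$N_{\rm dist}(\epsilon)\le2+Cm^{-1}\nu^{-2}\log(D/\epsilon).$$

*Proof.* Both $E_k$ and $E_k^{-1}=I+u_kt_k^T$ have norm at most $2T$. Put $g=F_{k+1}/\|F_{k+1}\|$ and $z=E_k^Tg=g-c_kt_k$. Then

$$-\frac{F_{k+1}^Td_{k+1}}{\|F_{k+1}\|^2}=\gamma\|z\|^2\ge\frac{\gamma}{4T^2},\qquad a_{k+1}=\frac{\|z\|^2}{\|E_kz\|}\ge\frac{\|z\|}{2T}.$$

If $a_k\le1/(10K^2T)$, then $|c_k|\le1/(2T)$ by Lemma 2(ii). In that case $\|z\|\ge1/2$ and $a_{k+1}\ge1/(4T)$.

Thus $\max\{a_k,a_{k+1}\}\ge1/(10K^2T)$ for every $k$. Lemma 2(iii) gives $\rho_k+\rho_{k+1}\ge cT^{-2}$, and Lemma 2(iv) completes the proof. □

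## 4 Results on worst-case examples

Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle x,y\rangle=\operatorname{Re}(x_{\rm f}\bar y_{\rm f}+x_{\rm s}\bar y_{\rm s})$. In the first two examples $\mathcal C$ is the whole space, $\bar x=0$, and $F$ has a fast and a slow component:

$$F(x)=(\lambda_{\rm f}x_{\rm f},\lambda_{\rm s}x_{\rm s}),\qquad\lambda_{\rm f}=m+i\omega,\quad\lambda_{\rm s}=m+i\omega'\ne0. \tag{9}$$

Here $0\le\omega'\le\nu$ and $\sqrt\beta\,\omega_0\le\omega\le\omega_0:=10^{-3}\min\{L,\delta\}$. Throughout, $\eta=\nu^{1/3}$ is small, so Assumption 2 holds.

We drop the iteration index and mark the next iteration by $+$. Write $g=F(x)$, $\tilde g=F(w)$ and $\theta=\sigma/\alpha$.

Since $\langle u,F(x-\sigma u)\rangle=\alpha-m\sigma$, the number $\theta$ is the largest $\beta^j\|d\|/\alpha$, $j\ge0$, that does not exceed $1/(\delta+m)$. Moreover, $t=(i\omega u_{\rm f},i\omega'u_{\rm s})/\nu$, and

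$$\rho=\frac{\theta(1-m\theta)\alpha^2}{\|\tilde g\|^2},\qquad \frac{g_j^+}{g_j}=1-\phi\rho\lambda_j\Big(1-\sigma\lambda_j\frac{u_j}{g_j}\Big)\quad(j={\rm f,s}), \tag{10}$$

$$d^+=-\gamma(g^++Bu),\qquad B=(\Theta-1)\langle u,g^+\rangle-\langle t,g^+\rangle. \tag{11}$$

We use the coordinates

$$G=|g_{\rm f}|,\quad v=|u_{\rm f}|,\quad q=\frac{|g_{\rm s}|}{G},\quad R=\frac{|u_{\rm s}|}{v},\quad \chi=\frac\pi2+\arg\frac{g_{\rm f}}{u_{\rm f}},\quad\varpi=\arg\frac{g_{\rm s}}{u_{\rm s}}.$$

Then $v^{-2}=1+R^2$ and

$$\alpha=vG(\sin\chi+qR\cos\varpi). \tag{12}$$

Initially $\chi=\pi/2$, $\varpi=0$ and $R=q=q_0$. When $x_{\rm s}=0$ we have $q=R=0$, and $\varpi$ is not needed.

Put $\chi'=\chi+\arg(g_{\rm f}^+/g_{\rm f})$, $\varpi'=\varpi+\arg(g_{\rm s}^+/g_{\rm s})$ and $\ell=G^+/(Bv)$. If $B>0$, then (11) gives

$$\chi^+=\chi'-\arg\zeta,\qquad R^+e^{i\varpi^+}=\frac{Re^{i\varpi'}+\ell q^+}{|\zeta|},\qquad\zeta=1+\ell\sin\chi'-i\ell\cos\chi'. \tag{13}$$

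### 4.1 First example: No parameter avoids the loss

The residual turns away from the direction by an angle of order $\chi^2$ per iteration. The direction follows by at most $O(\eta^6/\chi)$. The next lemma shows that $\chi$ therefore falls to order $\eta^2$.

**Lemma 4.** Apply Algorithm 1 to (9), with $\Theta_k\ge\|t_k\|^2/4$ for all $k$ and $q_0\le\eta^2$. Fix a sufficiently large constant $H$. For small $\eta$ there is a first index $k_0$ with $\chi\le H\eta^2$, and:

(i) at $k_0$, we have $\chi\ge H\eta^2/2$ and $\theta>\beta/(\delta+m)$;

(ii) up to $k_0$, both $G$ and $|g_{\rm s}|$ stay within constant factors of their initial values, $R\le Cq_0$ and $|\varpi|\le C\eta^3$, with constants independent of $H$ and $q_0$;

(iii) if $q_0=0$, then $0<\chi\le(H+1)\eta^2$ for all $k\ge k_0$.

*Proof.* Consider an iteration with $\theta\ge\min\{1,\beta/(\delta+m)\}$ and $0<\chi\le\pi/2$. Suppose that either $x_{\rm s}=0$, or

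$$\chi\ge\eta^2,\qquad q,R\le\eta^{3/2},\qquad R\le q/\eta. \tag{14}$$

These conditions hold initially.

By (12), $\alpha=G\sin\chi\,(1+O(\eta))$. Also $|\sigma\lambda_{\rm f}u_{\rm f}/g_{\rm f}|\le2\omega/\delta\le1/500$ and $\tilde g_{\rm s}=O(\eta^{3/2}G)$. So (10) gives $c\chi^2\le\rho\le2\chi^2/\delta$ and

$$g_{\rm f}^+/g_{\rm f}=1-i\phi\rho\omega(1+e_1),\qquad|e_1|\le1/100 .$$

Therefore $c\chi^2\le\chi-\chi'\le\chi^2/100$ and $|\log(G^+/G)|\le C\rho$. Under (14) we also get $|\log(g_{\rm s}^+/g_{\rm s})|\le C\rho\eta^3$.

Next, $\langle u,g^+\rangle\ge cG\chi$, $\ \Theta-1\ge c\eta^{-6}$, and

$$\langle t,g^+\rangle=-\omega\eta^{-3}vG^+\cos\chi'+O(\eta^3G).$$

Consequently,

$$B\ge cG(\eta^{-6}\chi+\eta^{-3}),\qquad\ell\le C\min\{\eta^6/\chi,\eta^3\}.$$

In particular $\|d^+\|\ge\gamma B\ge c\eta^{-3}G$. So the next line search backtracks, and $\theta^+>\beta/(\delta+m)$.

By (13), $\chi'\le\chi^+\le\min\{\pi/2,\chi'+\ell\}$. Hence there are constants $c_1,C_1$ with

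$$\chi/2\le\chi^+\le\chi-c_1\chi^2+C_1\min\{\eta^6/\chi,\eta^3\}. \tag{15}$$

Take $H\ge2$ with $H^3\ge2C_1/c_1$. While $\chi>H\eta^2$, we have $\chi^+\le\chi-c_1\chi^2/2$ and $\ell\le C\chi^2$. Thus the sums of $\chi^2$, $\rho$ and $\ell$ over these iterations are bounded by a constant independent of $H$.

By (13), $R^+\le R+\ell q^+$ and $|\varpi^+|\le|\varpi'|$. Summing gives (ii), which in turn preserves (14) for small $\eta$. The induction therefore continues up to a finite $k_0$. Statements (i) and (iii) follow from (15) and the bound on $\theta^+$. □

**Theorem 3.** Let $\nu$ be small and $F(x)=(m+i\omega)x$ on $\mathbb C=\mathbb R^2$. Let $\tau_k$ be chosen by any rule for which every $M_{k+1}$ is positive semidefinite. Then, from every $x_0\neq0$, Algorithm 1 satisfies

$$\|x_k\|\ge cD\exp\big(-Ck(m\nu^{4/3}+\nu^{8/3})\big).$$

In particular, if $r\le m$, then $N_{\rm dist}(\epsilon)\ge cm^{-7/3}(\log(D/\epsilon)-C)$.

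*Proof.* This is (9) restricted to $x_{\rm s}=0$. Up to $k_0$, the norm of $x$ changes by a bounded factor. Afterwards $\rho\le C\eta^4$ by Lemma 4(iii), and

$$\|x^+\|^2=\|x\|^2-2\phi\rho m\|w\|^2-\phi(2-\phi)\rho^2\|\tilde g\|^2\ge\big(1-C(m\rho+\rho^2)\big)\|x\|^2 .\qquad\square$$

The rule for $\tau_k$ may depend on the whole history and on $F$ itself. The coefficient of $d_k$ in (3) is positive throughout, so truncating it from below at a nonpositive level changes nothing.

### 4.2 Second example: A rotation that never dies out

Theorem 3 does not match Theorem 1 when $m\ll r^{4/3}$, because the planar rotation eventually decays. We now show that a slow component keeps the rotation alive indefinitely. The residual is then dominated by the fast component, and the distance to the solution by the slow one.

**Theorem 4.** Let the parameter be regular and $\nu$ small. There is an $\omega$ such that, for every admissible $\omega'$ and every $D>0$, problem (9) has a starting point of norm $D$ from which Algorithm 1 satisfies

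$$\|x_k\|\ge cD\,e^{-Ck\nu^{4/3}(m+\omega'^2)},\qquad\|F_k\|\ge c\,\nu^{-2/3}|\lambda_{\rm s}|D\,e^{-Ck\nu^{4/3}(m+\omega'^2)}. \tag{16}$$

Consequently:

(a) if $m>0$, some linear problem has $N_{\rm dist}(\epsilon)\ge cm^{-1}\nu^{-4/3}(\log(D/\epsilon)-C)$;

(b) if $m=0$ and $\epsilon\le cr^{1/3}D$, some linear problem has $N_{\rm res}(\epsilon)\ge cr^{-8/3}D^2/\epsilon^2$.

*Proof.* **Step 1: constants and a region.** Put $\bar R=\sqrt{2/\phi}$ and $\iota=\min\{\phi^2/100,(1-\beta)/10\}$. For small $\eta$ we can choose $\omega\in[\sqrt\beta\,\omega_0,\omega_0]$ so that

$$\beta^j\,\frac{\gamma A_1\omega^2\eta^{-6}}{1+\bar R^2}=(1+\iota)\frac\beta\delta\quad\text{for some integer }j\ge0. \tag{17}$$

Put $\mu=(A_1\phi\omega^3\beta/\delta)^{-1/3}$, which lies between positive constants. Define $X$ and $\kappa$ by

$$\alpha=\mu\eta^2XG/v,\qquad q=\mu\eta^2\kappa .$$

Start with $q_0=c_0\eta^2$, where $c_0\le1$ is a constant. By Lemma 4, we can take $c_0$ so small that $\kappa\le\bar R/2$ at $k_0$, and $H$ so large that $X\ge1$ at $k_0$.

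Put $X_-=\beta^{1/3}/2$. Choose a constant $X_+\ge2$ above the value of $X$ at $k_0$. Choose a constant $\kappa_->0$ below the value of $\kappa$ at $k_0$, with $4\kappa_-\bar R\le(1-\phi/2)X_-$. At $k_0$ the state then lies in the region

$$\mathcal D:\quad X_-\le X\le X_+,\quad R\le\bar R,\quad\kappa_-\le\kappa\le(1-5\iota)\bar R,\quad|\tan\varpi|\le\eta^{1/2},$$

with both $\chi$ and $\varpi$ near zero. All these constants are fixed before $\eta$ is taken small.

**Step 2: one iteration in $\mathcal D$.** Here $\|\tilde g\|^2=G^2(1+O(\eta^2))$ and $\cos\varpi=1+O(\eta)$. Inductively, $\beta/(\delta+m)<\theta\le1/\delta$. From (10) and (12),

$$\sin\chi=\mu\eta^2\big(X(1+R^2)-\kappa R+O(\eta)\big),\qquad\rho=\theta\mu^2X^2(1+R^2)\eta^4(1+O(\eta^2)). \tag{18}$$

We have $\langle u,g^+\rangle=\alpha(1+O(\eta^2))$ and $\langle t,g^+\rangle=O(\eta^{-3}G)$. Hence $B=A_1\omega^2v^2\eta^{-6}\alpha(1+O(\eta))$, which gives

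$$\ell=\frac{(1+R^2)\eta^4}{A_1\omega^2\mu X}(1+O(\eta)),\qquad\phi\rho\omega=\ell\,\frac{\theta\delta}\beta X^3(1+O(\eta)). \tag{19}$$

For the slow component, $\sigma u_{\rm s}/g_{\rm s}=O(1)$. So (10) yields

$$\log|g_{\rm s}^+/g_{\rm s}|=-\phi\rho m+O(\rho|\lambda_{\rm s}|^2),\qquad\varpi'=\varpi+O(\eta^7). \tag{20}$$

For the fast component, $\sigma u_{\rm f}/g_{\rm f}=\theta\mu X\eta^2(\sin\chi+i\cos\chi)$ and $\lambda_{\rm f}^2=-\omega^2+O(\eta^3)$. Writing $g_{\rm f}^+/g_{\rm f}=1+W$, we get

$$\operatorname{Re}W=-\phi\rho m-\phi\rho\omega^2\theta\mu X\eta^2\sin\chi+O(\eta^9),\qquad\operatorname{Im}W=-\phi\rho\omega(1+O(\eta^2)).$$

Now $\log|1+W|=\operatorname{Re}W+\frac12(\operatorname{Im}W)^2+O(\eta^{12})$. With (18), this becomes

$$\log\frac{G^+}G=-\phi\rho m+\phi\rho\omega^2\theta\mu^2X\eta^4\Big[\kappa R-\big(1-\tfrac\phi2\big)X(1+R^2)+O(\eta)\Big]. \tag{21}$$

Finally, (13) gives

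$$\chi^+-\chi=\ell-\phi\rho\omega+O(\eta^6),\qquad R^+-R=\ell(q-R\sin\chi)+O(\eta^7),$$

and shows that $Re^{i\varpi}$ changes by $O(\eta^6)$. By (20) and (21), $\log q$ changes by $O(\eta^8)$. Thus $qR\cos\varpi$ changes by $O(\eta^8)$.

Combining these estimates with (12), (18) and (19), we obtain

$$X^+-X=\eta^2P_1\big[1-(\theta\delta/\beta)X^3+O(\eta)\big], \tag{22}$$

$$R^+-R=\eta^6P_2\big[\kappa-RX+O(\eta)\big], \tag{23}$$

$$\log(\kappa^+/\kappa)=\eta^8P_3\big[(1-\phi/2)X(1+R^2)-\kappa R+O(\eta)\big], \tag{24}$$

where $P_1,P_2,P_3$ lie between positive constants.

We also have $\alpha^+=\alpha(1+O(\eta^2))$, so

$$\|d^+\|/\alpha^+=\gamma A_1\omega^2v^2\eta^{-6}(1+O(\eta)).$$

The next line search therefore backtracks, which preserves the bounds on $\theta$.

If $R\ge(1-\iota/4)\bar R$, then $1\le v^2(1+\bar R^2)\le1+\iota$. By (17), the number $\beta^j\|d^+\|/\alpha^+$ then lies in $(\beta/\delta)[1+\iota/2,1+3\iota]$. It is accepted and its predecessor is rejected. Hence

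$$R\ge(1-\iota/4)\bar R\quad\Longrightarrow\quad\theta^+\delta/\beta\le1+3\iota. \tag{25}$$

**Step 3: the orbit never leaves $\mathcal D$.** The formulas of Step 2 apply up to the first exit, so it suffices to rule out an exit through each face.

*The bound on $\varpi$.* By (13) and (20),

$$|\tan\varpi^+|\le\frac{|\tan\varpi'|}{1+\ell q^+/R}\le\frac{\eta^{1/2}+C\eta^7}{1+c\eta^6}\le\eta^{1/2}.$$

*The bounds on $X$.* By (22), $X$ increases when $X\le\frac32X_-$, and it decreases by at least $c\eta^2$ when $X\ge1+\iota/2$. So it stays in $[X_-,X_+]$. After $O(\eta^{-2})$ iterations it stays below $1+\iota$.

*The lower bound on $\kappa$.* By (24), $\kappa$ increases whenever $\kappa\le2\kappa_-$.

*The upper bound on $R$.* Consider a maximal run of iterations with $R\ge(1-\iota/4)\bar R$. It begins after $k_0$, within $O(\eta^6)$ of that level. By (22) and (25), from its second iteration on, $X$ increases by at least $c\eta^2$ whenever $X\le1-2\iota$. After $O(\eta^{-2})$ iterations, $X\ge1-3\iota$ for the rest of the run. During this delay $R$ moves by only $O(\eta^4)$. After it,

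$$\kappa-RX\le\bar R\big[1-5\iota-(1-\iota/4)(1-3\iota)\big]\le-\iota\bar R,$$

so $R$ decreases by (23). Thus $R$ never reaches $\bar R$.

*The upper bound on $\kappa$.* Consider a maximal run with $\kappa\ge(1-6\iota)\bar R$. It also begins after $k_0$, within $O(\eta^8)$ of that level. Once $X\le1+\iota$, we have $\kappa-RX\ge\iota\bar R$ whenever $R\le(1-8\iota)\bar R$. By (23), after $O(\eta^{-6})$ iterations, $R\ge(1-9\iota)\bar R$ for the rest of the run. During this delay $\log\kappa$ moves by only $O(\eta^2)$. After it,

$$\big(1-\tfrac\phi2\big)X(1+R^2)-\kappa R\le(1+\iota)\Big(\frac2\phi-\frac\phi2\Big)-(1-15\iota)\frac2\phi\le-\frac\phi2+\frac{32\iota}\phi<0,$$

so $\kappa$ decreases by (24). Thus $\kappa$ never reaches $(1-5\iota)\bar R$.

**Step 4: the lower bounds.** Initially $|x_{\rm f}|/|x_{\rm s}|=|\lambda_{\rm s}|/(|\lambda_{\rm f}|q_0)=O(\eta)$, so $|x_{\rm s}|\ge D/2$. Lemma 4(ii), (18) and (20) now give

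$$|x_{\rm s}|\ge cD\exp\big(-Ck\eta^4(m+\omega'^2)\big)\quad\text{for all }k.$$

Since $q\le C\eta^2$ throughout, $\|F_k\|\ge G\ge c\eta^{-2}|\lambda_{\rm s}||x_{\rm s}|$. This proves (16).

For (a), take $\omega'=0$. For (b), take $\omega'=C'r^{2/3}\epsilon/D$ with a large constant $C'$. This is at most $r$ when $\epsilon\le r^{1/3}D/C'$. Then (16) gives $\|F_k\|>K\epsilon$ for all $k\le cr^{-4/3}\omega'^{-2}$. □

In (b), Lemma 2(i) shows that the trial points also fail the stopping test. In this example $\operatorname{cond}(M_{k+1})$ has order $\nu^{-2}$ at every iteration. The powers $2/3$ and $4/3$ of the condition number in Theorem 1 are therefore exact.

### 4.3 Third example: The symmetrized matrix

**Theorem 5.** Let $1<\phi<2$. There is an $L_0=L_0(\beta,\delta,\phi)$ with the following property. For $L\ge L_0$, $m>0$ and small $\nu$, there are a piecewise affine $F$ on $\mathbb R^4$ satisfying Assumption 2 with $F(0)=0$, a closed convex cone $\mathcal C$, and an $x_0\in\mathcal C$ from which Algorithm 2 satisfies

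$$\|x_k\|\ge cD\exp\big(-Ck(m\nu^2+\nu^4)\big).$$

Hence Theorem 2 is sharp when $r^2\le m$ and $\epsilon/D$ is small. For $r\le m$, the order is $m^{-3}\log(D/\epsilon)$.

*Proof.* We find an invariant set of poor directions for a linear mapping, and then alter the mapping so that the first iteration enters this set.

**An invariant set.** Fix a small constant $\omega>0$. Put $\lambda=m+i\omega$ and $\Omega=\omega/\nu$. Let $U\in(2/3,1)$ solve

$$\Omega^2U(3U-2)=1 .$$

Let $\mathcal U$ be the set of unit vectors $u$ such that $|u_{\rm f}|^2=U$ and $(1/U+i\Omega)u_{\rm f}$ is a positive multiple of $\lambda$. All these vectors have the same first component, $u_{\rm f}=\sqrt U+O(\nu)$.

Suppose that $u\in\mathcal U$, $t=i\Omega u$ and $g=(\lambda\xi,0)$ with $\xi>0$. Then $g_{\rm f}=\alpha(1/U+i\Omega)u_{\rm f}$, where $\alpha=\langle u,g\rangle$. It follows that

$$0<\alpha/\|g\|\le\frac1{\Omega\sqrt U}=O(\nu),\qquad\langle t,g\rangle=\alpha\Omega^2U .$$

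With $E=I-ut^T$,

$$EE^Tg=g-\alpha t+\big(\alpha\Omega^2-\langle t,g\rangle\big)u=\alpha\Big(\big[U^{-1}+\Omega^2(1-U)\big]u_{\rm f},\ \big[\Omega^2(1-U)-i\Omega\big]u_{\rm s}\Big).$$

By the equation for $U$, the two brackets have equal modulus. So $EE^Tg$ is a positive multiple of a vector in $\mathcal U$. Replacing $(u,t)$ by $(-u,-t)$ leaves $E$ unchanged.

**The problem.** Fix $\hat u\in-\mathcal U$ and put $\Delta=(\phi-1)/8$. Let $\Gamma=\beta^{-j}$, where $j\ge0$ is the least integer with $\Gamma\ge\delta+m$. Thus $1\le\Gamma\le(\delta+1)/\beta$. Define

$$x_1=(\Delta,0),\qquad x_0=x_1+\frac{\phi\,\hat u}{1+i\omega/(\Gamma-m)},\qquad z=\Gamma\hat u-\lambda x_0,\qquad\hat z=z/\|z\|,$$

$$F(x)=\lambda x+\psi(\langle\hat z,x\rangle)\,z .$$

Here $\psi$ equals $0$ on $(-\infty,2\Delta]$, equals $1$ on $[6\Delta,\infty)$, and is affine in between.

The second term of $F$ is the gradient of a convex function, so (2) holds. For small $\omega$, the Lipschitz constant is at most $L_0=1+(1+(\delta+1)/\beta)/(4\Delta)$. Also $F(x)=\lambda x$ when $\|x\|\le2\Delta$.

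We have $\|x_0\|\le3$, and the imaginary part of its first component is at least $c\omega$ for small $\nu$. Hence, for a sufficiently large constant $S$, the point $x_0$ lies in

$$\mathcal C=\{x:\ |x_{\rm s}|\le S\operatorname{Im}x_{\rm f}\}.$$

**The first iteration.** Since $\hat z=\hat u+O(\omega)$, both $\langle\hat z,x_0\rangle$ and $\langle\hat z,x_0-\hat u\rangle$ are at least $7\Delta-O(\omega)\ge6\Delta$. Thus

$$F(x_0)=\Gamma\hat u,\qquad F(x_0-\hat u)=(\Gamma-\lambda)\hat u .$$

By (2), every trial step larger than $1/(\delta+m)$ is rejected. The step $1/\Gamma$ is accepted, so $w_0=x_0-\hat u$ and $\rho_0=(\Gamma-m)/|\Gamma-\lambda|^2$. Substitution shows that the next iterate is the point $x_1$ defined above. Moreover $t_0=i\Omega\hat u$, so $u_1\in\mathcal U$.

**Later iterations.** Suppose that $x=(\xi,0)$ with $0<\xi\le\Delta$, and that $u\in\mathcal U$. Lemma 2(i) gives $\sigma=O(\nu\xi)$ and $\rho=O(\nu^2)$. So $\|w\|\le2\Delta$, whence $t=i\Omega u$ and $\tilde g=\lambda(x-\sigma u)$. Since $\operatorname{Re}(\lambda u_{\rm f})=O(\nu)$,

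$$\operatorname{Re}\tilde g_{\rm f}=(m+O(\nu^2))\xi,\qquad\operatorname{Im}\tilde g_{\rm f}=(\omega+O(\nu))\xi,\qquad|\tilde g_{\rm s}|=O(\nu\xi).$$

For small $\nu$ we have $\operatorname{Im}\tilde g_{\rm f}\ge S|\tilde g_{\rm s}|$. Hence $-(i\operatorname{Im}\tilde g_{\rm f},\tilde g_{\rm s})$ lies in the polar cone of $\mathcal C$, and the projection gives $x^+=(\xi^+,0)$ with

$$\xi^+=\xi-\phi\rho\operatorname{Re}\tilde g_{\rm f}\ge\big(1-C\nu^2(m+\nu^2)\big)\xi>0 .$$

Also $\xi^+\le\xi$ by Lemma 2(iv), and $u^+\in\mathcal U$ by the first part of the proof. Induction proves the stated bound.

If $r^2\le m$, then $\nu^2\le4m$, which gives the last assertions. □

## 5 Conclusion

For a regular DK parameter, the worst-case slowdown relative to the bounds (7) is the $2/3$ power of the condition number of the direction matrix on strongly monotone equations. On monotone equations it is the $4/3$ power.

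For small $m$ and $r\le m$, with the other constants fixed, the results compare as follows.

| Direction matrix | Largest condition number | Iterations divided by $\log(D/\epsilon)$, for small $\epsilon/D$ |
|---|---|---|
| $\gamma I$ | $1$ | at most of order $m^{-1}$ |
| $M_{k+1}$, regular parameter | order $m^{-2}$ | order $m^{-7/3}$ |
| $M_{k+1}$, any positive semidefinite choice | depends on the rule | at least of order $m^{-7/3}$ |
| $\bar M_{k+1}$, with $\phi>1$ and $L\ge L_0$ | order $m^{-4}$ | order $m^{-3}$ |

In this regime the parameter (4) has the best possible order among positive semidefinite choices. Under the hypotheses of Theorem 5, running the method with the symmetrized matrix makes the worst case slower. The loss can be removed by an adjustment: by Lemma 2, restarting with $-\gamma F_k$ whenever $a_k$ falls below a fixed level restores (7).

The lower bounds require $\nu$ to be small relative to the fixed constants, including $\delta$. They do not cover the setting $\delta=r$ of the first experiment in [1]. The sharp dependence on $\delta$, and the order of Algorithm 2 for $\phi\le1$, remain open.
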